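# Strongly Adaptive Online Learning on Arbitrary Sets of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a parameter-free meta algorithm that has low regret on every set of rounds. On any set $S\subseteq[T]$ made of $m$ intervals, it adds $O(\sqrt{m|S|\log(eT/|S|)})$ to the regret of its black-box. The usual $\sqrt{\log T}$ price of strong adaptivity therefore disappears on every set of constant density. A sharper form of the bound is matched by a lower bound up to an additive $O(\sqrt{m|S|})$. For learning with expert advice, we also find the leading constant jointly in the horizon and the number of experts.

## 1 Introduction

In a changing environment, the periods that matter are often scattered. A forecaster may be judged on all weekends, or on all episodes of high demand, and these periods may be identified only in hindsight. Strongly adaptive algorithms protect each period separately and charge a logarithmic factor for each. We determine how much of this charge is necessary.

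At time $t$, a learner picks $\mathbf x_t$ from a decision space $\mathcal D$, observes a loss function $f_t$, and suffers $f_t(\mathbf x_t)$. Given comparators $\mathcal W\subseteq\mathcal D$, its regret on an interval $I=[I_1..I_2]$ is
$$R_I:=\sum_{t\in I}f_t(\mathbf x_t)-\inf_{\mathbf w\in\mathcal W}\sum_{t\in I}f_t(\mathbf w).$$
The *strongly adaptive regret* (SA-Regret) is the largest $R_I$ among intervals of a given length [6, 9]. The *shifting regret* sums $R_I$ over a partition of $[T]=\{1,\dots,T\}$ [10]. We study the sum of $R_I$ over any collection of disjoint intervals, which includes both notions.

Jun, Orabona, Wright and Willett [11], improving on the SAOL algorithm [6], turn any black-box with static regret $cT^\alpha$ into an algorithm, CBCE, with
$$R_I\le \frac{4c}{2^\alpha-1}|I|^\alpha+8\sqrt{|I|(7\ln I_2+5)}. \tag{1}$$
Later work replaces $|I|$ by data-dependent quantities [5, 18, 19], with logarithmic factors in the horizon remaining. For partitions of all of $[T]$, the logarithm can be removed. This was shown for bit prediction by Panigrahy and Popat [15], and in general by the RESET algorithm of Pasteris et al. [16]. Such a bound does not control a proper subset of the rounds, because regret on the complement may be negative.

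Regret on subsets has also been studied directly. Time-selection algorithms [1] pay for the logarithm of the number of candidate sets, which here is of order $m\log(eT/m)$. The weighted bounds for Fixed Share in [3] depend on how its parameters are tuned.

We propose a meta algorithm called *Reinvested Betting for Changing Environments* (RBCE). Take any $m$ disjoint intervals in $[T]$, with union $S$ and average length $\tau=|S|/m$. RBCE knows none of these quantities, and its total regret on the intervals is at most
$$m\left(\frac{4c}{2^\alpha-1}\tau^\alpha+\sqrt{\tau\min\Big\{\ln\frac T\tau,\ 2\ln\frac T{|S|}\Big\}}+O(\sqrt\tau)\right). \tag{2}$$
It uses the same black-box runs as CBCE, plus $O(\log^2t)$ scalar operations in round $t$.

| Algorithm | Regret on $m$ intervals | Sets covered |
|---|---|---|
| SAOL [6] | $O(m\sqrt\tau\log T)$ | all |
| CBCE [11] | $8m\sqrt{\tau(7\ln T+5)}$ | all |
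| RESET [16] | $O(m\sqrt\tau)$ | only $S=[T]$ |
| RBCE | $m\sqrt{\tau\min\{\ln\frac T\tau,\,2\ln\frac T{m\tau}\}}+O(m\sqrt\tau)$ | all |

*Table 1: Regret added by each meta algorithm. All four keep $O(\log T)$ black-box runs.*

For example, let $\alpha=1/2$, let a day have $\tau$ rounds, and let $S$ consist of any one day from each week. The regret per round of $S$ is $O(\sqrt{\log T/\tau})$ by (1), which becomes vacuous as $T$ grows. By (2) it is $O(1/\sqrt\tau)$ for all $T$. Summing a better SA-Regret bound cannot give this, because the logarithm is necessary on the worst single interval.

Both branches of the minimum in (2) are necessary, with their constants, for any algorithm with $O(\sqrt T)$ static regret (Theorem 3). For very short intervals the square root is replaced by the function $\rho$ defined below. Thus the optimal regret per interval stays at its single-interval value until $m$ reaches $\sqrt{T/\tau}$, and then falls to $O(\sqrt\tau)$ as the intervals fill the horizon.

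For learning with expert advice (LEA), Theorem 4 also accounts for the number of experts with the exact leading constant.

### 1.1 Preliminaries

A *family* $\mathcal F$ is a collection of $m\ge1$ disjoint nonempty intervals in $[T]$, possibly adjacent. We write $S$ for their union and set
$$\tau:=\frac{|S|}m,\qquad R_{\mathcal F}:=\sum_{I\in\mathcal F}R_I,\qquad L:=\min\Big\{\frac12\ln\frac T\tau,\ \ln\frac T{|S|}\Big\}.$$
The optimal regret is described by the Chernoff bound for a sum of random signs:
$$\rho(\tau,L):=\inf_{\eta>0}\Big(\frac L\eta+\tau\varphi(\eta)\Big),\qquad \varphi(\eta):=\frac{\ln\cosh\eta}{\eta}.$$
The function $\varphi$ is increasing and at most $\min\{1,\eta/2\}$. Section A shows that
$$\sqrt{2\tau L}-L^{3/2}/\sqrt\tau\ \le\ \rho(\tau,L)\ \le\ \min\{\tau,\sqrt{2\tau L}\}. \tag{3}$$
In the statements and proofs below, $O(\cdot)$ hides absolute constants unless it carries a subscript. All proofs are in the supplementary material.

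## 2 A Meta Algorithm for Each Time Scale

**Geometric Covering Intervals.** As in [6, 11], let $\mathcal J_k:=\{[u2^k..(u+1)2^k-1]:u\ge1\}$ and $\mathcal J:=\bigcup_{k\ge0}\mathcal J_k$. Two members of $\mathcal J$ are either nested or disjoint. A fresh copy $\mathcal B_J$ of the black-box $\mathcal B$ runs on each $J\in\mathcal J$. At time $t$ there is one run at each *level* $k\le\log_2t$, and we denote its loss by $\ell^k_t\in[0,1]$.

A *tiling* of an interval is a partition into members of $\mathcal J$, called tiles. A tiling of a family consists of a tiling of each of its intervals. We use the following form of the covering lemma of [6].

**Lemma 1.** *Among the members of $\mathcal J$ that lie in an interval $I$ and have length at most $2^k$, the maximal ones tile $I$. At most two of them have any given length below $2^k$.*

**Regret Decomposition.** Given a tiling $\mathcal P$ of $\mathcal F$, let $\ell_t^{\mathcal P}$ be the loss of $\mathcal B_J$ for the tile $J\ni t$. If $\mathcal B$ has static regret at most $cT^\alpha$ for every $T$, then
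$$R_{\mathcal F}\le\sum_{t\in S}\big(f_t(\mathbf x_t)-\ell^{\mathcal P}_t\big)+c\sum_{J\in\mathcal P}|J|^\alpha. \tag{4}$$
The first sum is the *meta regret*. Bounding it tile by tile would charge a logarithm to each tile. We therefore first merge the runs into one competitor per level.

**Merging the Runs.** A *mixture* is a finitely supported distribution over decisions, and its loss is the expected loss. Let $\mathbf y^0_t$ be the decision of the level-0 run. For $k\ge1$ and $t\ge2^k$, let $\mathbf y_t^k$ put weight $\mu_t^k$ on the level-$k$ run and weight $1-\mu^k_t$ on $\mathbf y^{k-1}_t$. Writing $Y^k_t$ for the loss of $\mathbf y^k_t$, we start from $\mu^k_{2^k}=1/2$ and update
$$\mu^k_{t+1}=\mathrm{clip}_{[0,1]}\big(\mu^k_t-2^{-k/2}(\ell^k_t-Y^{k-1}_t)\big). \tag{5}$$
This recursion and the counting argument behind the next lemma come from RESET [16]. We use gradient descent in place of its restarted Hedge, so that the bound holds from any starting time.

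**Lemma 2.** *Let $\mathcal P$ tile an interval $I\subseteq[2^k..\infty)$ with tiles of length at most $2^k$. Then*
$$\sum_{t\in I}(Y^k_t-\ell_t^{\mathcal P})\le7\cdot2^{k/2}+4\sum_{J\in\mathcal P}\sqrt{|J|}.$$

## 3 Coin Betting with Reinvestment

**Default and Challenger.** A *bettor* moves a fraction $q_t\in[0,1]$ of the weight from a default mixture to a challenger. It then sees $g_t\in[-1,1]$, the default's loss minus the challenger's. Its regret is $-q_tg_t$ to the default and $(1-q_t)g_t$ to the challenger. We need the first to be small on every interval and the second to be small on unions of intervals.

Unequal guarantees of this kind were studied in [8, 12, 17]. As in coin betting [14] and in [17], the stake $q_t$ grows and shrinks multiplicatively.

**Reinvestment.** A depleted stake must be replenished, and outside money counts as regret to the default. Our bettor takes a small outside deposit. It also withholds part of its stake, and spends these savings on restoring a fraction of its earlier stakes.

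Restoring old weights is the idea of mixing past posteriors [2], which [13] interprets through sleeping experts. Here the restoration must pay for itself on every interval, up to a constant, at all return frequencies at once. We achieve this with bounded records $W_1,W_2,\dots$ of past stakes, which are halved at different rates.

A bettor has integer parameters $k\ge0$ and $\lambda\ge1$, and a start time $t_0\ge1$. Put
$$\eta=\lambda2^{-k/2},\qquad\theta=2^{-\lambda},\qquad b=\max\{1,\theta2^k\},\qquad D_h=2^{\lambda h},\qquad\kappa_h=(\theta/2)^{h+1},$$
$$\nu_t=\max\{0,\lfloor\log_2t\rfloor-k\},\qquad\gamma_t=\theta^2\,2^{-\nu_t/2}(1+\nu_t)^{-2}.$$
Its *cells* are the members of $\mathcal J$ of length $b$ that start at or after $t_0$.

> **Algorithm 1: Reinvesting bettor**
>
> Initialize $q=1$ and $W_h=1$ for all $h\ge1$. For $t=t_0,t_0+1,\dots$:
>
> 1. If $b$ divides $t$, make a *transfer*:
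>    - For each $h$, halve $W_h$ if $bD_h$ divides $t$.
>    - For each $h$, set $W_h\leftarrow\max\{W_h,q\}$.
>    - Set $q\leftarrow\max\{(1-\theta)q,\ \gamma_t,\ \max_h\kappa_hW_h\}$.
> 2. Play $q_t=q$ and receive $g_t$.
> 3. Set $q\leftarrow\min\{1,\ q(1+g_t\tanh\eta)\}$.

A record with $bD_h>t$ still equals 1 and need not be stored. Round $t$ therefore takes $O(1+(\log t)/\lambda)$ operations.

Define $\Delta_\eta(g):=g-\eta^{-1}\ln(1+g\tanh\eta)$. This function is convex and equals $\varphi(\eta)$ at $g=\pm1$, so $\Delta_\eta\le\varphi(\eta)$ on $[-1,1]$. Also define
$$L_k(m,T):=\max\Big\{0,\ \min\Big\{\frac12\ln\frac T{2^k},\ \ln\frac T{m2^k}\Big\}\Big\}.$$

**Theorem 1** (Regret of the reinvesting bettor). *For every sequence $g_t\in[-1,1]$, the following hold.*

*(a) On every interval $I\subseteq[t_0..\infty)$,*
$$-\sum_{t\in I}q_tg_t\le2\coth\eta+3\theta\sum_{t\in I}\frac1{\sqrt t\,(1+\nu_t)^2}.$$

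*(b) Let $A\subseteq[T]$ be a union of at most $m$ disjoint intervals, each a union of cells, and let $L'\ge L_k(m,T)$. Then*
$$\sum_{t\in A}(1-q_t)g_t\le\frac{mL'}\eta+\sum_{t\in A}\Delta_\eta(g_t)+m2^{k/2}\Big(8+\frac{L'}{\lambda^2}\Big)+2|A|2^{-k/2}.$$

## 4 Coping with Arbitrary Sets of Rounds by Reinvestment

We chain the bettors so that short scales may overrule long ones, following Kapralov and Panigrahy [12] and Daniely and Mansour [7]. For all integers $k\ge0$ and $1\le a\le2^{k/2}$, *bettor $(k,a)$* has parameters $k$ and $\lambda=a^2$, and starts at time $t_{k,a}:=2^{k+a^2-1}$.

The squares are dense enough to tune $\eta$ at an additive cost of $O(2^{k/2})$. Their reciprocals are summable, which keeps the combined cost of one level at $O(2^{k/2})$ as well.

> **Algorithm 2: RBCE**
>
> For $t=1,2,\dots$:
>
> 1. Form $\mathbf y^k_t$ for all $k\le\log_2t$, and set $\mathbf z\leftarrow\mathbf y_t^{\lfloor\log_2t\rfloor}$.
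> 2. Visit the started bettors in decreasing order of $k$, breaking ties by $a$. A bettor of level $k$ with stake $q_t$ sets $\mathbf z\leftarrow(1-q_t)\mathbf z+q_t\mathbf y^k_t$.
> 3. Play the mean $\mathbf x_t$ of $\mathbf z$ and observe $f_t$.
> 4. Give each bettor, as $g_t$, the loss of the mixture it received minus $Y^k_t$. Update the black-box runs and the weights (5).

The bettors of one level need $\sum_a O(1+(\log t)/a^2)=O(\log t)$ operations, so the scalar work is $O(\log^2t)$ per round. One backward pass through steps 2 and 1 gives the weight of each black-box run, after which decisions are averaged once.

**Assumption 1.** *The set $\mathcal D$ is convex, and each $f_t$ is convex with values in $[0,1]$.*

We bound the loss of the mixture $\mathbf z$. Without convexity, the same bounds hold in expectation if $\mathbf x_t$ is sampled from $\mathbf z$.

**Lemma 3** (Meta regret of RBCE). *Under Assumption 1, for every $T$, every family $\mathcal F$, and every tiling $\mathcal P$ of $\mathcal F$ with tiles of length at most $\tau$,*
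$$\sum_{t\in S}\big(f_t(\mathbf x_t)-\ell_t^{\mathcal P}\big)\le m\rho(\tau,L)+O\Big(\sum_{J\in\mathcal P}\sqrt{|J|}\Big).$$

Our main result follows. By (3), it implies (2).

**Theorem 2** (Regret of RBCE on every family). *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and that $\mathcal B$ has static regret at most $cT^\alpha$ for all $T$, where $\alpha\in(0,1)$. Then, for every $T$ and every family $\mathcal F$ in $[T]$,*
$$R_{\mathcal F}\le m\big(\rho(\tau,L)+U(\tau)\big),\qquad U(\tau):=\frac{4c}{2^\alpha-1}\tau^\alpha+C\sqrt\tau.$$

**Corollary 1.** *Under the same assumptions:*

*(a) For every interval $I$ and every partition $\mathcal Q$ of $I$ into intervals,*
$$\sum_{Q\in\mathcal Q}R_Q\le\sqrt{|I|\ln(I_2/|I|)}+\sum_{Q\in\mathcal Q}U(|Q|).$$

*(b) For all integers $\tau\le T$ and all $x\ge0$, at most $Te^{-x^2/2}$ intervals $I\subseteq[T]$ of length $\tau$ have $R_I>U(\tau)+x\sqrt\tau$.*

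Part (a) sharpens (1) when $\mathcal Q=\{I\}$. When $I=[T]$ and $\alpha=1/2$, it recovers the order of the RESET bound. Part (b) says that, on every loss sequence, the regret on a randomly placed interval has a Gaussian upper tail. The logarithm is paid only on rare intervals.

**Discussion.** We have not optimized $C$, and the proof gives a large value, so the improvement over (1) is asymptotic. The scalar work is $O(\log^2t)$ per round, against $O(\log t)$ for CBCE. The total running times have the same order whenever one black-box step costs $\Omega(\log t)$.

## 5 Optimality

### 5.1 A Matching Lower Bound

In LEA with $N\ge2$ experts, the learner plays a distribution $\mathbf p_t$, suffers $\langle\mathbf p_t,\boldsymbol\ell_t\rangle$ for some $\boldsymbol\ell_t\in[0,1]^N$, and competes with single experts. We identify a randomized learner with its mean prediction, so its regret is measured in expectation.

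**Theorem 3** (Lower bound). *Let $\tau,m,T$ be positive integers with $m\tau\le T$, and let $K\ge1$. Suppose that an LEA algorithm, which may know these numbers, has $R_{[T]}\le K\sqrt T$ on every loss sequence. Then, on some loss sequence, there are $m$ disjoint intervals of length $\tau$ that each satisfy*
$$R_I\ge\rho(\tau,L)-\big(5+\sqrt{2\ln(8K)}\big)\sqrt\tau.$$

With two experts and Hedge as the black-box, RBCE has $R_{[T]}=O(\sqrt T)$. For any sufficiently large fixed $K$, the optimal worst-case regret on $m$ intervals of length $\tau$ is therefore
$$m\rho(\tau,L)\pm O_K(m\sqrt\tau),$$
and one algorithm attains it for all $m$, $\tau$ and $T$.

The same holds, multiplied by $GB$, for $G$-Lipschitz convex losses on any compact convex set of Euclidean diameter $B$. For the upper bound, use gradient descent as the black-box and note that RBCE depends only on loss differences. For the lower bound, linear losses along a diameter reproduce our two-expert instance.

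The underlying tension between protecting a default and following a challenger is known from [8, 12]. Theorem 3 quantifies it for any number of intervals.

### 5.2 Learning with Many Experts

Hedge as a black-box contributes $O(\sqrt{\tau\ln N})$ per interval. This affects the leading constant when $\ln N$ is comparable to $L$. Put
$$H:=L+\ln N,\qquad V:=\sqrt{\tau/2}\,\big(\sqrt L+\sqrt{L+\ln N}\big).$$

**Theorem 4** (Leading constant for LEA). *Let $o(1)$ refer to any sequence of instances with $H\to\infty$ and $H/\tau\to0$.*

*(a) For each fixed $\epsilon>0$ there is an algorithm, depending only on $N$ and $\epsilon$, with $R_{\mathcal F}\le(1+\epsilon+o(1))mV$ for every family. Its static regret is $O_\epsilon(\sqrt{T\ln N})$, and round $t$ takes time $O_\epsilon(N\log t+\log^2t)$.*

*(b) Fix $K$, and let $\tau$ be an integer. Every algorithm with static regret at most $K\sqrt{T\ln N}$ has $R_{\mathcal F}\ge(1-o(1))mV$ for some loss sequence and some family of $m$ intervals of length $\tau$.*

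## 6 Future Work

Theorem 2 describes a family by its size and average length. When the lengths vary widely, applying it to subfamilies can give a better bound, and the exact optimum for a prescribed list of lengths is left open. Two further questions are whether $|S|$ can be replaced by a variance, and whether the constant $C$ can be made small enough for practical use.

# Supplementary Material

## A Properties of $\rho$

The upper bound in (3) follows from $\varphi(\eta)\le\min\{1,\eta/2\}$. If $L\ge\tau\ln2$, then $\rho=\tau$, because $\ln\cosh\eta\ge\eta-\ln2$.

Otherwise, there is an $\eta_*\ge0$ with $L=\tau(\eta_*\tanh\eta_*-\ln\cosh\eta_*)$, since the bracket increases from $0$ to $\ln2$. The function
$$\chi(\eta)=L+\tau\ln\cosh\eta-\eta\tau\tanh\eta_*$$
satisfies $\chi(\eta_*)=\chi'(\eta_*)=0$ and $0\le\chi''\le\tau$. Hence $0\le\chi(\eta)\le\tau(\eta-\eta_*)^2/2$, which gives
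$$\rho=\tau\tanh\eta_*,\qquad L\le\frac{\tau\eta_*^2}2,\qquad\frac L\eta+\tau\varphi(\eta)\le\rho+\frac{\tau(\eta-\eta_*)^2}{2\eta}. \tag{6}$$

In both cases $\rho\ge\tau\tanh\sqrt{2L/\tau}$. The inequality $\tanh x\ge x-x^3/3$ now gives the lower bound in (3). Finally, $\rho(\tau,\cdot)$ is concave and vanishes at $0$, so it is subadditive.

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The maximal members are disjoint, and they cover $I$ because singletons belong to $\mathcal J$. A maximal member of length $2^i<2^k$ is half of an aligned block of length $2^{i+1}$ that meets $I$ without lying in it. There are at most two such blocks, and each has at most one half inside $I$. ∎

*Proof of Lemma 2.* Fix $j\ge1$ and $v\in\{0,1\}$, and write $d_t=\ell^j_t-Y^{j-1}_t$. By (5),
$$(\mu^j_t-v)d_t\le\tfrac12 2^{j/2}\big[(\mu^j_t-v)^2-(\mu^j_{t+1}-v)^2\big]+\tfrac122^{-j/2}.$$
The left side is $Y^j_t-Y^{j-1}_t$ for $v=0$ and $Y^j_t-\ell^j_t$ for $v=1$. Each therefore sums to at most $2^{j/2}$ over any subinterval of a member of $\mathcal J_j$.

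If $t$ lies in a tile of level $i$, then
$$Y^k_t-\ell^{\mathcal P}_t=(Y^i_t-\ell^i_t)+\sum_{j=i+1}^k(Y^j_t-Y^{j-1}_t),$$
where the first term is zero for $i=0$. Call $J'\in\mathcal J$ an *ancestor* if it has length at most $2^k$ and strictly contains a tile. For an ancestor of level $j$, the term $Y^j_t-Y^{j-1}_t$ appears for every $t\in J'\cap I$, and this accounts for all such terms. The total is thus at most
$$\sum_{J\in\mathcal P}\sqrt{|J|}+\sum_{\text{ancestors }J'}\sqrt{|J'|}.$$

At most two ancestors per level are not contained in $I$. They contribute at most $2\sum_{j\le k}2^{j/2}\le7\cdot2^{k/2}$. Every other ancestor satisfies $\sqrt{|J'|}=\sum_{J\in\mathcal P,\,J\subset J'}|J|/\sqrt{|J'|}$. Together these contribute at most $\sum_J\sqrt{|J|}\sum_{d\ge1}2^{-d/2}\le3\sum_J\sqrt{|J|}$. ∎

## C Proof of Theorem 1

Let $\bar q_t\in(0,1]$ be the stake at the start of round $t$, before any transfer. We use
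$$\coth\eta\le1+1/\eta\le2\cdot2^{k/2},\qquad\theta/b\le2^{-k}. \tag{7}$$

**Part (a).** Step 3 gives $\bar q_{t+1}\le q_t+q_tg_t\tanh\eta$. Hence
$$-\tanh\eta\sum_{t\in I}q_tg_t\le\sum_{t\in I}(q_t-\bar q_{t+1})\le1+\sum_{t\in I}(q_t-\bar q_t).$$
Only transfers contribute to the last sum. If there are none, we are done. Otherwise let them occur at times $ub$ for $u_0\le u\le u_1$, and let $W_{h,u}$ be record $h$ after transfer $u$. Bounding a maximum by a sum,
$$q_{ub}-\bar q_{ub}\le-\theta\bar q_{ub}+\gamma_{ub}+\sum_{h\ge1}\kappa_hW_{h,u}.$$

Record $h$ never exceeds 1 and is halved once in every $D_h$ transfers. Therefore
$$W_{h,u}\le2^{-\lfloor(u-u_0)/D_h\rfloor}+\sum_{v=u_0+1}^u\bar q_{vb}\,2^{-\lfloor(u-v)/D_h\rfloor}.$$
With $Q=\sum_u\bar q_{ub}$, this gives $\sum_uW_{h,u}\le2D_h(1+Q)$. Since $\sum_h2D_h\kappa_h=\theta$, the records cost at most $\theta(1+Q)$, while $\theta Q$ is withheld. It follows that
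$$\sum_{t\in I}(q_t-\bar q_t)\le\theta+\sum_u\gamma_{ub}\le\theta+\theta^2+\frac1b\sum_{t\in I}\gamma_t.$$
The last step holds because $\gamma_t$ is constant on cells, and every cell starting in $I$, except possibly the last, lies in $I$.

Now $1+\theta+\theta^2\le2$. Also $2^{-\nu_t/2}\le\sqrt{2^{k+1}/t}$, so (7) gives $\gamma_t\coth\eta/b\le2\sqrt2\,\theta\,t^{-1/2}(1+\nu_t)^{-2}$. This proves (a).

**Part (b).** Put $\omega=\eta\coth\eta$ and $\Phi(q)=\ln q-\omega q$. We have $1\le\omega\le1+\lambda\le1/\theta$. So $\Phi$ increases on $(0,\theta]$ and decreases on $[1,\infty)$. In particular, the cap in step 3 cannot lower $\Phi$, and
$$\Phi(\bar q_{t+1})-\Phi(q_t)\ge\ln(1+g_t\tanh\eta)-\eta q_tg_t=\eta\big[(1-q_t)g_t-\Delta_\eta(g_t)\big].$$

A transfer that lowers the stake lowers $\Phi$ by at most $-\ln(1-\theta)\le2\theta$. A transfer that raises the stake ends at a value of at most $\theta^2$, so it raises $\Phi$. Write the intervals of $A$ in order as $[s_j..r_j-1]$. Summing over their rounds and using (7),
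$$\eta\sum_{t\in A}\big[(1-q_t)g_t-\Delta_\eta(g_t)\big]\le\Sigma+m\omega+2|A|2^{-k},\qquad\Sigma:=\sum_j\ln\frac{\bar q_{r_j}}{q_{s_j}}.$$
After division by $\eta$, part (b) follows from (7) and the claim
$$\Sigma\le m(L'+L'/\lambda+6\lambda). \tag{8}$$
We have $L'\ge0$, and at least one of the following two cases applies.

*Case 1: $L'\ge\frac12\ln(T/2^k)$.* Here we use the deposits. For $t\le T$ we have $\nu_t\ln2\le2L'$, so each term of $\Sigma$ is at most
$$\ln(1/\gamma_{s_j})\le2\lambda\ln2+L'+2\ln(1+3L').$$
Since $1+3L'\le6\lambda(1+L'/(2\lambda))$, the last term is at most $2\ln(6\lambda)+L'/\lambda$. As $2\lambda\ln2+2\ln(6\lambda)\le6\lambda$, (8) follows.

*Case 2: $L'\ge\ln(T/(m2^k))$.* Here we use the record $h=1+\lceil L'/(\lambda\ln2)\rceil$. It satisfies $bD_h\ge2^k2^{\lambda(h-1)}\ge T/m$, so it is halved at most $m$ times in $[T]$.

Let $n_1$ count its halvings up to time $s_1$, and let $n_j$ count those in $(r_{j-1},s_j]$ for $j>1$. The record starts at 1, and the transfer at time $r_{j-1}$ leaves it at least $\bar q_{r_{j-1}}$. Hence
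$$q_{s_1}\ge\kappa_h2^{-n_1},\qquad q_{s_j}\ge\kappa_h2^{-n_j}\bar q_{r_{j-1}}\quad(j>1).$$
The stakes telescope in $\Sigma$, and the last one is at most 1. Thus $\Sigma\le m\ln(1/\kappa_h)+m\ln2$. Finally,
$$\ln(1/\kappa_h)=(\lambda+1)(h+1)\ln2\le L'+L'/\lambda+3(\lambda+1)\ln2,$$
and $(3\lambda+4)\ln2\le6\lambda$. This proves (8). ∎

## D Proof of Lemma 3

Let $Z_t$ be the loss of the final mixture, so that $f_t(\mathbf x_t)\le Z_t$ by convexity. For a union $A$ of tiles of $\mathcal P$, define
$$E(A):=\sum_{t\in A}(Z_t-\ell^{\mathcal P}_t)-4\sum_{J\in\mathcal P,\ J\subseteq A}\sqrt{|J|}.$$
This quantity is additive over disjoint unions of tiles. Since tiles have length at most $\tau$, we have $m\sqrt\tau\le\sum_J\sqrt{|J|}$. It therefore suffices to prove
$$E(S)\le m\rho(\tau,L)+O(m\sqrt\tau). \tag{9}$$

**Step 1: the cost of other bettors.** For any set of bettors of level at most $k$ and any interval $I$, we claim that
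$$-\sum_{\text{bettors}}\ \sum_{t\in I}q_tg_t\le O\big(2^{k/2}+\sqrt{|I|}\big), \tag{10}$$
where a bettor contributes zero before it starts. Apply Theorem 1(a) to each bettor. At level $i$, the first terms sum to at most $2\sum_{a\le2^{i/2}}(1+2^{i/2}/a^2)=O(2^{i/2})$. At time $t$, the started levels have distinct values of $\nu_t$. So the sum of $\theta(1+\nu_t)^{-2}$ over started bettors is at most $(\pi^2/6)\sum_a2^{-a^2}=O(1)$. Since $\sum_{t\in I}t^{-1/2}\le2\sqrt{|I|}$, (10) follows.

**Step 2: unions of cells.** Fix any bettor $(k,a)$. Let $A\subseteq[t_{k,a}..T']$ be a union of at most $m'$ disjoint intervals, each a union of tiles of length at most $2^k$. Suppose that $|A|\le m'2^{k+1}$ and $L'\ge L_k(m',T')$. In this step, suppose also that each interval is a union of the bettor's cells.

By construction,
$$Z_t-Y^k_t=(1-q_t)g_t-\sum_{\text{later bettors}}q'_tg'_t,$$
and bettors later in the chain have level at most $k$. Apply Theorem 1(b) to the first term. Apply (10) and Lemma 2 on each interval of $A$, noting that $\sum_I\sqrt{|I|}\le\sqrt{m'|A|}$. We obtain
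$$E(A)\le\frac{m'L'}\eta+|A|\varphi(\eta)+O\big(m'2^{k/2}(1+L'/\lambda^2)\big). \tag{11}$$

Every member of $\mathcal J_i$ is a union of cells of bettor $(i,1)$. So if $A\subseteq[T']$ consists of at most $m'$ members of $\mathcal J_i$, each a union of tiles, then
$$E(A)\le O\big(m'2^{i/2}(1+L_i(m',T'))\big). \tag{12}$$

**Step 3: arbitrary endpoints.** Keep the hypotheses of Step 2, but drop the requirement on cells and assume $L'\le2\lambda^2$. We claim that
$$E(A)\le\frac{m'L'}\eta+|A|\varphi(\eta)+O(m'2^{k/2}). \tag{13}$$
Split each interval of $A$ into blocks by Lemma 1. Every tile lies in one block. The blocks of length at least $b$ make up exactly the union of the cells contained in the interval. That union is empty or an interval, so (11) applies to these parts.

The other blocks have lengths $2^{k-d}$ with $d>\lambda$, and there are at most $2m'$ of each length. For them, $L_{k-d}(2m',T')\le L'+d\le3d^2$. By (12), they contribute at most
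$$O\Big(m'2^{k/2}\sum_{d\ge1}d^22^{-d/2}\Big)=O(m'2^{k/2}).$$
This proves (13).

**Step 4: choice of the bettor.** From now on $k=\lfloor\log_2\tau\rfloor$, so all tiles have length at most $2^k$. If $\rho\ge\tau-6\sqrt\tau$, then (9) follows from $E(S)\le m\tau$. Otherwise (6) applies, and we take the least integer $a\ge1$ with $a^2\ge\eta_*2^{k/2}$.

This choice satisfies $a\le2^{k/2}$. If it did not, we would have $a\ge2$ and $\eta_*>(a-1)^22^{-k/2}>2^{k/2}/4$. Then $\tau-\rho=\tau(1-\tanh\eta_*)\le\tau/\eta_*\le6\sqrt\tau$, a case already excluded.

For bettor $(k,a)$ we have $0\le\eta-\eta_*\le2a2^{-k/2}$. So (6) gives
$$L\le\lambda^2,\qquad L/\eta+\tau\varphi(\eta)\le\rho+3\sqrt\tau. \tag{14}$$

**Step 5: start times.** Split $S$ into three parts. All cuts are made just before multiples of $2^k$, so no tile is cut.

- *Rounds $t\ge t_{k,a}$.* Apply (13) with $m'=m$, $T'=T$ and $L'=L+1\le2\lambda^2$. This part costs $mL/\eta+O(m\sqrt\tau)$, plus $\varphi(\eta)$ per round.
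- *Rounds $2^k\le t<t_{k,a}$.* Cut at every multiple of $2^k$, obtaining at most $|S|/2^k+2m\le4m$ pieces. Each lies in $[t_{k,a'}..t_{k,a'+1}-1]$ for some $a'<a$. Apply (13) to the piece with bettor $(k,a')$, $m'=1$, $T'=t_{k,a'+1}$ and $L'=2(a')^2$. As $\varphi$ is increasing, the piece costs $O(\sqrt\tau)$, plus at most $\varphi(\eta)$ per round.
- *Rounds $t<2^k$.* Lemma 1 splits these into at most $2m$ blocks of each length $2^{k-d}$, $d\ge1$. By (12) with $T'=2^k$, they cost $O(m2^{k/2}\sum_d(1+d)2^{-d/2})=O(m\sqrt\tau)$.

In total, $E(S)\le m(L/\eta+\tau\varphi(\eta))+O(m\sqrt\tau)$. With (14), this proves (9). ∎

## E Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Tile each interval by Lemma 1 with $k=\lfloor\log_2\tau\rfloor$. There are at most $2m$ tiles of each length below $2^k$, and at most $|S|/2^k\le2m$ of length $2^k$. Hence
$$\sum_J|J|^\alpha\le2m\sum_{i\le k}2^{i\alpha}\le\frac4{2^\alpha-1}m\tau^\alpha. \tag{15}$$
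The same estimate holds with exponent $1/2$. Combine these estimates with (4) and Lemma 3. ∎

*Proof of Corollary 1.* For (a), tile each $Q\in\mathcal Q$ as above, treating it as a family of one interval. These tiles together tile $I$. Apply Lemma 3 to the family $\{I\}$ with $T=I_2$, and then (15) to each $Q$.

For (b), suppose that $m\ge1$ disjoint intervals of length $\tau$ exceed the threshold. Theorem 2 gives $x^2<2\ln(T/(m\tau))$, so $m<(T/\tau)e^{-x^2/2}$. Intervals of length $\tau$ with distinct starting times that agree modulo $\tau$ are disjoint. Sum over the $\tau$ residues. ∎

## F Proof of Theorem 3

The first lemma is a standard change of measure.

**Lemma 4.** *Let $X$ be a sum of $\tau$ independent, mean-zero, finitely valued random variables in $[-1,1]$. Let $\psi(\eta)=\ln\mathbb Ee^{\eta X}$, $L'\ge0$ and $r=\inf_{\eta>0}(L'+\psi(\eta))/\eta$. Then $\Pr(X\ge r-4\sqrt\tau)\ge\frac34e^{-L'}$.*

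*Proof.* If $r\le2\sqrt\tau$, use Chebyshev's inequality. Otherwise, since $r\le\max X$, there is an $\eta>0$ with $\psi'(\eta)=r-2\sqrt\tau$. Tilt the law by the density $e^{\eta X-\psi(\eta)}$. The summands remain independent, so $X$ has mean $r-2\sqrt\tau$ and variance at most $\tau$. The event $r-4\sqrt\tau\le X\le r$ thus has tilted probability at least $3/4$. On this event the density is at most $e^{\eta r-\psi(\eta)}\le e^{L'}$. ∎

A *fair block* is a sequence of $\tau$ independent, finitely valued random loss vectors whose coordinates all have mean $1/2$. Its *lead* is $X=\max_i\sum_t(\ell_{t,1}-\ell_{t,i})$.

**Lemma 5.** *In the setting of Theorem 3, suppose that some fair block has $\pi:=\Pr(X\ge r+\sqrt\tau)\ge6Ke^{-L}$. Then some loss sequence has $m$ disjoint intervals of length $\tau$, each with $R_I\ge r$.*

*Proof.* Let $n=T/\tau$. We construct $\lfloor n\rfloor$ consecutive blocks and give any remaining rounds zero loss. Given the past, let $\Gamma=\sum_t(\ell_{t,1}-\langle\mathbf p_t,\boldsymbol\ell_t\rangle)$ be the learner's gain over expert 1 on the next block. For a fair block, $\mathbb E\Gamma=0$, and the regret on the block is $X-\Gamma$.

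If some outcome has $X\ge r+\sqrt\tau$ and $\Gamma\le\sqrt\tau$, play that outcome and call the block *bad*. Its regret is at least $r$. Otherwise $\Gamma>\sqrt\tau$ with probability at least $\pi$. Since $\mathbb E\Gamma=0$, some outcome then has $\Gamma\le-\pi\sqrt\tau$, and we play it.

We have $e^{-L}=\max\{\sqrt n,m\}/n$, so
$$\lfloor n\rfloor\pi\ge3K\max\{\sqrt n,m\}\ge2m+K\sqrt n.$$
If only $j<m$ blocks were bad, the total gain would be at most
$$\big(j-(\lfloor n\rfloor-j)\pi\big)\sqrt\tau\le(2j-\lfloor n\rfloor\pi)\sqrt\tau<-K\sqrt T.$$
This contradicts the static regret bound. ∎

*Proof of Theorem 3.* If $L<\ln(8K)$, the claimed bound is negative by (3), and zero losses suffice. Otherwise take independent uniform signs $\sigma_t$. Give expert 1 the loss $(1+\sigma_t)/2$ and every other expert the loss $(1-\sigma_t)/2$. This block is fair, and $X\ge\sum_t\sigma_t$.

Apply Lemma 4 to $\sum_t\sigma_t$ with $L'=L-\ln(8K)$. It verifies the hypothesis of Lemma 5 with $r=\rho(\tau,L')-5\sqrt\tau$. By subadditivity and (3), $\rho(\tau,L')\ge\rho(\tau,L)-\sqrt{2\tau\ln(8K)}$. ∎

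## G Proof of Theorem 4

Fix $\epsilon\in(0,1/2)$. Since $V\ge\sqrt{\tau H/2}$, both $\sqrt\tau$ and $H$ are $o(V)$.

**Part (a).** It suffices to obtain the factor $1+O(\epsilon)+o(1)$.

*The algorithm.* Run RBCE with anytime Hedge as the black-box, whose static regret is $O(\sqrt{T\ln N})$ [4, Theorem 2.3]. Let
$$\Lambda=\big\{\lceil\epsilon(1+\epsilon)^j\sqrt{\ln N}\rceil:\ j=0,1,\dots,\ (1+\epsilon)^j\le6\epsilon^{-2}\big\}.$$
For each $k\ge0$ and each pair $\lambda,\lambda'\in\Lambda$, insert into level $k$ of the chain a bettor with parameters $k,\lambda$ and start time $\lceil\epsilon^22^k\rceil$.

Its challenger, in place of $\mathbf y^k_t$, is a private copy of Fixed Share [10]. This copy runs exponential weights with rate $\eta'=\lambda'2^{-k/2}$. At the start of each of the bettor's cells, it replaces its distribution $\mathbf p$ by $(1-\theta)\mathbf p+\theta\mathbf 1/N$.

We have added $O_\epsilon(1)$ bettors per level, and those started by time $t$ have $k\le\log_2(t/\epsilon^2)$. Hence (10) holds with $O_\epsilon$ in place of $O$, and Theorem 2 holds with $C=O_\epsilon(1)$. The claims on static regret and running time follow.

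If $\ln N\le\epsilon^2H$, Theorem 2 already gives the result, because $\sqrt{2\tau L}\le V$. Assume from now on that $\ln N>\epsilon^2H$.

*Choice of rates.* Define
$$F(\eta,\eta')=\frac L\eta+\frac{\ln N}{\eta'}+\frac\tau2\max_{x\in[0,1]}\big[\eta x^2+\eta'x(1-x)\big].$$
Let $\eta_1=\sqrt{8(L+\epsilon^2H)/\tau}$, $\eta_2=\sqrt{8H/\tau}$ and $1/\eta_0=1/\eta_1+1/\eta_2$. At $(\eta_0,\eta_2)$, the maximum is at most $\eta_2^2/(4(\eta_2-\eta_0))=(\eta_1+\eta_2)/4$. Thus
$$F(\eta_0,\eta_2)\le\frac L{\eta_1}+\frac H{\eta_2}+\frac{\tau(\eta_1+\eta_2)}8\le(1+\epsilon)V.$$

Take $k=\lfloor\log_2\tau\rfloor$. Both $2^{k/2}\eta_0$ and $2^{k/2}\eta_2$ lie in $[\epsilon\sqrt H,\sqrt{8H}]\subseteq[\epsilon\sqrt{\ln N},3\sqrt{\ln N}/\epsilon]$. Round them up to $\lambda\le\lambda'$ in $\Lambda$, which multiplies each by at most $1+\epsilon+o(1)$. The corresponding bettor has
$$F(\eta,\eta')\le(1+O(\epsilon)+o(1))V,\qquad\eta,\eta'=O(\sqrt{H/\tau}),\qquad L/\lambda^2\le\epsilon^{-2},\qquad b=o(\tau).$$

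*Regret on the cores.* The *core* of an interval of $\mathcal F$ is the union of the cells of this bettor that it contains. Let $v_t$ be the challenger's loss. By convexity and Taylor expansion,
$$\ln\sum_jp_{t,j}e^{-\eta'\ell_{t,j}}\le\ln(1-v_t+v_te^{-\eta'})=-\eta'v_t+\tfrac12\eta'^2v_t(1-v_t)+O(\eta'^3).$$
For any expert $i$, the quantity $\ln p_{t,i}\le0$ starts a core $I$ at no less than $\ln(\theta/N)$. It falls by at most $2\theta$ at each mixing step. Telescoping gives
$$\sum_{t\in I}(v_t-\ell_{t,i})\le\frac{\ln N+\lambda+2|I|2^{-k}}{\eta'}+\sum_{t\in I}\Big(\frac{\eta'}2v_t(1-v_t)+O(\eta'^2)\Big).$$

For the bettor, $\Delta_\eta(g_t)=\eta g_t^2/2+O(\eta^2)$ and $|g_t|\le\max\{v_t,1-v_t\}$. Taking $x=\max\{v_t,1-v_t\}$ shows that the two quadratic terms together are at most half the maximum in $F$. Add the last display over all cores to Theorem 1(b), with $L'=L+1$, and to (10). The total regret on the cores is at most
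$$m\big(F(\eta,\eta')+O_\epsilon(\sqrt\tau)+O(H)\big).$$

*Regret off the cores.* The remaining rounds form at most $2m$ intervals of total length $s\le m(\epsilon^2\tau+2b)$. Eventually $s\le2\epsilon^2|S|$. If $s>0$, the parameter $L$ of this new family is at most $L+\ln(2|S|/s)$. Theorem 2 bounds its regret by
$$\sqrt{2ms}\Big(\sqrt{2L}+\sqrt{2\ln(2|S|/s)}+O(\sqrt{\ln N})+O_\epsilon(1)\Big)\le O(\epsilon mV)+O_\epsilon(m\sqrt\tau),$$
where we used $s\ln(2|S|/s)\le2|S|$. Splitting an interval can only increase the sum of the regrets, so (a) follows.

**Part (b).** For $x\in[1/2,1-\epsilon^2]$, take independent uniform signs $\sigma_t$ and independent Bernoulli$(x)$ variables $\beta_{t,i}$. Set
$$\ell_{t,1}=(1+\sigma_t)/2,\qquad\ell_{t,i}=\ell_{t,1}-\sigma_t\beta_{t,i}\quad(i\ge2).$$
This block is fair, and its lead satisfies
$$X\ge x\sum_t\sigma_t+\max_{i\ge2}\xi_i,\qquad\xi_i:=\sum_t\sigma_t(\beta_{t,i}-x).$$

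Given the signs, the $\xi_i$ are independent. Each has $\psi(\eta)=(1+O(\eta))\tau x(1-x)\eta^2/2$ for $\eta\le1$. Apply Lemma 4 with $L'=\ln(N-1)$. To bound its infimum from below, use this expansion for $\eta\le(H/\tau)^{1/4}$, and the monotonicity of $\psi(\eta)/\eta$ for larger $\eta$. Each $\xi_i$ reaches the resulting threshold with probability at least $3/(4(N-1))$. So, with conditional probability at least $1-e^{-3/4}>1/2$,
$$\max_{i\ge2}\xi_i\ge\sqrt{2\tau x(1-x)\ln N}-o(V), \tag{16}$$
uniformly in $x$ and in the signs.

Put $K'=\max\{1,K\sqrt H\}$, so that the static regret is at most $K'\sqrt T$ and $\ln K'=o(H)$.

*Case 1: $L\ge\ln(16K')$.* Apply Lemma 4 to the signs with $L'=L-\ln(16K')$. By (3), we have $\sum_t\sigma_t\ge\sqrt{2\tau L}-o(V)$ with probability at least $12K'e^{-L}$. Together with (16), this verifies the hypothesis of Lemma 5, with $K'$ in place of $K$, for
$$r=x\sqrt{2\tau L}+\sqrt{2\tau x(1-x)\ln N}-o(V).$$
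With $x=(1+\cos\phi)/2$, the two main terms equal
$$\sqrt{\tau/2}\,\big(\sqrt L+\sqrt L\cos\phi+\sqrt{\ln N}\sin\phi\big).$$
Their maximum is $V$, attained at some $x\ge1/2$. Restricting to $x\le1-\epsilon^2$ leaves at least $(1-\epsilon^2)V$.

*Case 2: $L<\ln(16K')$.* Here $V=(1+o(1))\sqrt{\tau\ln N/2}$. Play $m$ independent fair blocks with $x=1/2$. The expected regret on each is $\mathbb EX\ge\mathbb E\max_i\xi_i$. Changing one round changes $\max_i\xi_i$ by at most 1, so its variance is at most $\tau$ by the Efron–Stein inequality. Chebyshev's inequality and (16) then give $\mathbb E\max_i\xi_i\ge V-o(V)$. Some loss sequence therefore has total regret at least $m(V-o(V))$.

Since $\epsilon$ was arbitrary, (b) follows. ∎
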